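\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\trdeg}{trdeg}
\def\V{\mathcal{V}}
\def\U{\mathcal{U}}
\def\CC{\mathbb{C}}
\def\QQ{\mathbb{Q}}
\def\PP{\mathbb{P}}
\def\FF{\mathbb{F}}
\def\one{\mathbf{1}}

\begin{document}

\title{Unique Low-Rank Matrix Completion\\ via Graphic and Pointed Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Tsakiris proved that a generic rank-$r$ matrix has finitely many completions if its observation pattern splits into $r$ parts, each inducing a support of a linkage matching field (SLMF). He obtained uniqueness when the $r$ SLMF's coincide, or when there is an extra one. We determine, for every rank, exactly which unions of $r$ SLMF's are uniquely completable: each 3-connected piece in a decomposition of the associated matroid must be either graphic or pointed. The criterion extends to columns of any size as a sufficient condition containing Tsakiris's three theorems, and it remains necessary in two wide classes. For patterns with at most $r+1$ entries per column, it gives a complete combinatorial characterization of unique completability, which can be checked in deterministic polynomial time.
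\end{abstract}}

\maketitle

\section{Introduction}

\subsection{Low-Rank Matrix Completion (LRMC)}
In LRMC one observes the entries of a real $m\times n$ matrix $X$ of rank $r$ at a set of locations $\Omega$ and wishes to infer the rest. For generic $X$, the finiteness of the set of completions is decided by the rank of a Jacobian. Uniqueness is a global question. It is most delicate when $\Omega$ has the least possible size $r(m+n-r)$, since no redundant observation is then available to rule out a false completion. This paper asks which combinatorial features of $\Omega$ produce uniqueness.

\subsection{Related Work}
Singer \& Cucuringu \cite{SC} settled the case $r=1$ and proposed a randomized test for uniqueness based on stresses. Kir\'aly, Theran \& Tomioka \cite{KTT} developed the algebraic theory, and Bernstein \cite{Ber} characterized finite completability for $r=2$. Pimentel-Alarc\'on, Boston \& Nowak \cite{PBN} studied patterns with $r+1$ entries per column. They observed that the $r(m-r)$ columns needed for finiteness sometimes give uniqueness and sometimes do not, and they proposed a sufficient condition that uses $m-r$ further columns.

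Our starting point is the work of Tsakiris \cite{Tsa23}, whose main results concern columns of any size:
\begin{itemize}
\item[(T1)] If the columns of $\Omega$ split into $r$ groups, each inducing an SLMF, then $\Omega$ is finitely completable.
\item[(T2)] If all $r$ groups induce the same SLMF, then $\Omega$ is uniquely completable.
\item[(T3)] If there are $r+1$ groups, each inducing an SLMF, then $\Omega$ is uniquely completable.
\end{itemize}
For $r+1$ entries per column, (T1) is also necessary for finiteness \cite{Tsa24}. Nicklasson \& Tsakiris \cite{NT} showed that it is not necessary in general, and compared the possible definitions of uniqueness. Garamv\"olgyi, Jackson, Jord\'an \& Vill\'anyi \cite{GJJV} proved uniqueness for patterns whose bipartite graph has sufficiently large connectivity, of order $r^3$. All these conditions for uniqueness are only sufficient. To our knowledge, no combinatorial characterization was available for any $r\ge2$, even with $r+1$ entries per column.

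\subsection{Paper Contributions}
For every rank and matrix size we give:
\begin{enumerate}
\item Sufficient conditions for finite and unique completability that contain (T1)--(T3) (Theorem \ref{thm:suff}).
\item A proof that the condition for uniqueness is exact for every concatenation of $r$ SLMF's, and for a class of minimal patterns with columns of any size (Theorem \ref{thm:min}).
\item A combinatorial characterization of all uniquely completable patterns with at most $r+1$ entries per column, with a deterministic polynomial-time test (Theorem \ref{thm:thin}).
\end{enumerate}
The results are stated in \S\ref{sec:main}. Background is in \S\ref{sec:prelim}, the geometric steps in \S\ref{sec:normal}, attributions in \S\ref{sec:comments}, and the proofs in \S\ref{sec:proofs}.

\section{Main Results}\label{sec:main}

\subsection{Notation}
Let $1\le r<m$ and $r\le n$, and put $[m]=\{1,\dots,m\}$. For a pattern $\Omega\subset[m]\times[n]$, let $\omega_j$ be the set of rows observed in column $j$. We always assume $\#\omega_j\ge r$, which is necessary for finiteness. Coordinate projections are written $\pi_\Omega$ and $\pi_{\omega_j}$, and $x_j$ is column $j$ of $X$.

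We use the definitions of \cite{Tsa23}. The pattern $\Omega$ is \emph{finitely completable} if $\pi_\Omega$ has finite fibers on a non-empty Zariski open set of the real matrices of rank at most $r$. It is \emph{uniquely completable} if $\pi_\Omega$ is injective on such a set. It is \emph{minimal} if $\#\Omega=r(m+n-r)$. We call a column \emph{spare} if $n>r$ and deleting it leaves a finitely completable pattern.

\subsection{Systems of SLMF's}
A \emph{cell} is a subset of $[m]$ of size $r+1$. Families of cells may have repeated members, and $R(A)$ is the union of the cells of a family $A$. Call $A$ \emph{independent} if
\[
\#R(A')\ge\#A'+r\quad\text{for every non-empty }A'\subset A.
\]
This defines a matroid of rank $m-r$ on the cells \cite{Whi,Tsa24}. Its bases are the \emph{SLMF's} of Sturmfels \& Zelevinsky \cite{SZ}. A group of columns \emph{induces} an SLMF if each cell of the SLMF lies in $\omega_j$ for some $j$ in the group. We write $\rk$ for the rank function and $\rk_S(A)=\rk(S\cup A)-\rk S$. Let $M(S,B)$ be the matroid on $B$ with rank function $\rk_S$.

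Let $E=\Phi_1\sqcup\dots\sqcup\Phi_r$ be a disjoint union of $r$ SLMF's. Every $A\subset E$ satisfies $\#A\le r\rk A$. Call $A$ \emph{tight} if equality holds, that is, if every $A\cap\Phi_\nu$ is a basis of $A$.

\begin{definition}
A \emph{system} is such a family $E$ together with a maximal chain $\emptyset=E_0\subsetneq\dots\subsetneq E_s=E$ of tight sets. Its \emph{blocks} are the pairs $(S,B)=(E_{t-1},E_t\setminus E_{t-1})$.
\end{definition}

In a block, each $B\cap\Phi_\nu$ is a basis of $M(S,B)$. Maximality of the chain gives
\begin{equation}\label{eq:strict}
\#A<r\rk_S(A)\quad\text{for }\emptyset\ne A\subsetneq B,
\end{equation}
so $M(S,B)$ is connected.

By Cunningham \& Edmonds \cite{CE}, \cite[\S8.3]{Ox}, a connected matroid is built canonically, by 2-sums along a tree, from circuits, cocircuits and 3-connected matroids. We call these its \emph{pieces}. An element of a piece is either a member of $B$ or a marker for an edge of the tree. Its \emph{branch} is that single member in the first case, and the set of members of $B$ beyond that edge in the second. The branches of a piece partition $B$.

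\begin{definition}\label{dfn:tame}
Let $M(S,B)$ be connected of positive rank. A piece is \emph{pointed} if there is a set $\psi$ of $r$ rows such that, for every branch $A$ of the piece and every $i\in R(A)\setminus\psi$, the cell $\psi\cup\{i\}$ lies in the matroid closure of $S\cup A$. The pair $(S,B)$ is \emph{tame} if each piece is graphic or pointed. A system is \emph{tame} if all its blocks are.
\end{definition}

Circuits and cocircuits are graphic, so only the 3-connected pieces matter. The word \emph{pointed} is borrowed from the SLMF of \cite{SZ} whose cells share $r$ rows. Here the rows need only be shared modulo $S$.

\subsection{The Patterns}

\begin{definition}\label{dfn:carry}
The pattern $\Omega$ \emph{carries} a system $E$ if there is a map $j:E\to[n]$ with $\varphi\subset\omega_{j(\varphi)}$ such that, within each block, cells sent to the same non-spare column belong to the same $\Phi_\nu$. A block is \emph{spread} if $j$ is injective on it.
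\end{definition}

\begin{thm}\label{thm:suff}
A pattern that carries a system is finitely completable. A pattern that carries a tame system is uniquely completable.
\end{thm}

The main work of the paper goes into the converse.

\begin{thm}\label{thm:min}
Let $\Omega$ be a minimal pattern that carries a system $E$. If some spread block is not tame, then $\Omega$ is not uniquely completable. Hence, if all blocks are spread, $\Omega$ is uniquely completable if and only if $E$ is tame.

In particular, the concatenation $[\Phi_1\cdots\Phi_r]$ of any $r$ SLMF's, with one column for each cell, is uniquely completable if and only if every piece of every block is graphic or pointed.
\end{thm}

The last statement also shows that tameness of $E$ does not depend on the chain. The next theorem drops minimality.

\begin{thm}\label{thm:thin}
Suppose that every column of $\Omega$ with more than $r+1$ entries is spare. Then $\Omega$ is uniquely completable if and only if it carries a tame system. If all columns have at most $r+1$ entries, this can be decided deterministically in time polynomial in $m$ and $n$, with $r$ part of the input.
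\end{thm}

Theorem \ref{thm:suff} contains (T1), by sending $\Phi_\nu$ into the $\nu$th group of columns. In (T2), the $r$ copies of each cell form a block of rank one, which is graphic. In (T3), every column is spare by (T1), so $\Omega$ carries $r$ copies of a single SLMF.

The inclusions are strict. In the examples we write $123$ for $\{1,2,3\}$.

\begin{ex}
Let $r=2$. The $5\times3$ pattern with columns $1234,1235,1245$ fails (T1), because no single column meets every row. It carries the tame system $\Phi_1=\Phi_2=\{123,124,125\}$.
\end{ex}

\begin{ex}
The running example of \cite{Tsa23} has $r=2$ and columns $12345,456,24,12456,135$. Its uniqueness was found there by a \texttt{Macaulay2} computation. It carries $\Phi_1=\{123,124,125,456\}$ and $\Phi_2=\{246,124,125,135\}$. The successive blocks $\{124,124\}$, $\{125,125\}$, $\{123,135\}$, $\{456,246\}$ have rank one, so Theorem \ref{thm:suff} explains the computation.
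\end{ex}

\subsection{Designing Uniquely Completable Patterns}
Both kinds of pieces give minimal designs with blocks of higher rank.

\begin{ex}
Fix $r-1$ rows and any $r$ spanning trees on the other $m-r+1$ rows. Adding the fixed rows to each edge gives $r$ SLMF's whose matroid is graphic, so their concatenation is uniquely completable.

Common rows are not needed. For $r=4$ and $m=7$, the complements of $12,34,56,17$ form a circuit. Let $\Phi_\nu$ omit the $\nu$th of these cells. The matroid is a four-cycle with tripled edges. We obtain a minimal uniquely completable $7\times12$ pattern with no full row or column.
\end{ex}

\begin{ex}
Let $r=2$, $m=6$ and $\Phi_1=\{345,346,123,124\}$. Compare
\[
\Phi_2=\{345,346,125,126\},\qquad \Phi_2'=\{345,346,156,256\}.
\]
Both systems begin with the blocks $\{345,345\}$ and $\{346,346\}$. In both, the last block is the four-point line $U_{2,4}$, which is not graphic. For $\Phi_2$ it is pointed at $\psi=12$. For $\Phi_2'$, the cells $123$ and $124$ force $\psi=12$, whereas $156$ forces $\psi\subset13456$. Thus $[\Phi_1\,\Phi_2]$ is uniquely completable and $[\Phi_1\,\Phi_2']$ is not, although their blocks have the same matroids.
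\end{ex}

\section{Algebraic Geometry and Matroid Preliminaries}\label{sec:prelim}

\subsection{Generic matrices}
We work over $\CC$. A point of an irreducible variety defined over a field $\FF$ is \emph{generic over $\FF$} if it lies in no proper subvariety defined over $\FF$. The default field is $\QQ$.

Let $\Omega$ be finitely completable and let $X$ be generic of rank $r$. The observed entries have transcendence degree $r(m+n-r)$, so every complex completion of rank at most $r$ is again generic. The number of these completions is therefore $N(\Omega)=[\QQ(X):\QQ(\pi_\Omega(X))]$.

\begin{lem}\label{lem:N}
$\Omega$ is uniquely completable if and only if it is finitely completable and $N(\Omega)=1$.
\end{lem}
\begin{proof}
If $N(\Omega)=1$, then $X$ is a rational function of $\pi_\Omega(X)$ over $\QQ$, which gives injectivity on an open set.

Conversely, let $\pi_\Omega$ be injective on the real points of a non-empty open set $\U$. The constant rank theorem gives finite completability. Take $X$ real and generic over a field of definition of $\U$. All its completions lie in $\U$, so a second one would be non-real. Write it as $(A+iB)(C+iD)$ with real factors of inner size $r$. Then $AD+BC$ is non-zero and vanishes on $\Omega$. Put $X(t)=(A+tB)(C+tD)$. Since $X(i)\in\U$, for all but finitely many real $t$ the matrices $X(t)$ and $X(-t)$ lie in $\U$, are distinct, and agree on $\Omega$. This is a contradiction.
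\end{proof}

Let $\V\in\Gr(r,m)$ be generic, with annihilator $\V^\perp\subset(\CC^m)^*$. For a cell $\varphi$, let $\lambda_\varphi=\lambda_\varphi(\V)$ be the unique vector of $\V^\perp$ supported on $\varphi$ whose first non-zero entry is $1$. These \emph{normal vectors} represent the matroid of cells. Indeed, they are independent along an SLMF \cite{SZ}, \cite[Prop.~2]{Tsa23}, while the vectors of $\V^\perp$ supported on $f\ge r$ given rows span only $f-r$ dimensions.

\begin{lem}\label{lem:tangent}
Let $X$ be generic with column space $\V$. Then $\Omega$ is finitely completable if and only if the tensors $\lambda_\varphi\otimes x_j$, for $j\in[n]$ and cells $\varphi\subset\omega_j$, span $\V^\perp\otimes\V$.
\end{lem}
\begin{proof}
A tangent vector at $X$ has columns $\alpha(x_j)+v_j$, where $v_j\in\V$ and $\alpha$ maps $\V$ linearly to a fixed complement. Given $\alpha$, the $v_j$ can be chosen to make it vanish on $\Omega$ exactly when all $\lambda_\varphi(\alpha(x_j))$ vanish, and they are then unique. So the spanning condition says that the differential of $\pi_\Omega$ is injective.
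\end{proof}

\subsection{Represented matroids}
Two families of vectors are \emph{projectively equivalent} if an isomorphism between their spans sends each vector to a multiple of its counterpart. We use the following facts from \cite{Ox}.

\begin{itemize}
\item[(M1)] If a connected spanning family consists of eigenvectors of a linear map, then the map is scalar.
\item[(M2)] (Edmonds) If $\#A\le r\rk A$ for all subsets $A$ of a matroid, then it is a union of $r$ independent sets.
\item[(M3)] In a representation of a connected matroid, the element of a piece with branch $A$ is represented by the line in which the span of $A$ meets the span of its complement. The family consisting of $A$ and this line is connected. For a 3-connected piece with at least four elements, the complement of $A$ is connected too. The whole space is the direct sum of the spaces of the pieces, with corresponding markers identified.
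\item[(M4)] Let $M$ be 3-connected, non-graphic and representable over $\CC$, and different from $U_{2,4}$, $M^*(K_{3,3})$ and $M^*(K_5)$. Then for some $e$, either $M\backslash e$ or the simplification of $M/e$ is 3-connected and non-graphic.
\end{itemize}

For (M4), Tutte's excluded minor theorem gives one of the three listed minors. Apply Seymour's Splitter Theorem \cite[Ch.~12]{Ox} to the largest whirl minor if $M$ is non-binary, and to the cographic minor otherwise. If $M$ is itself a whirl, contract a rim element.

\begin{lem}[see \cite{GRS,PvZ}]\label{lem:cross}
Two representations of a matroid that have the same cross-ratio in every $U_{2,4}$-minor are projectively equivalent. In particular, any two representations of a graphic matroid are.
\end{lem}
\begin{proof}
Write them as $[I\,|\,C]$ and $[I\,|\,C']$. The matrices $C,C'$ have the same support. They differ by row and column scalings provided their alternating products agree on every chordless cycle of the bipartite support graph. The submatrix of such a cycle represents a minor. If the cycle has length more than four, a Schur complement at one entry gives a further minor with a shorter cycle, and changes only the sign of the product. At length four, the product is either $1$ in both matrices or the cross-ratio of a $U_{2,4}$-minor.
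\end{proof}

\section{LRMC via Normal Vectors}\label{sec:normal}

We recover the normal vectors of $\V$ one block at a time. Suppose those indexed by $S$ are known. Let $\FF_S$ be the field generated by their entries and $\Lambda_S$ their span. Put
\[
K_S=\Lambda_S^\perp\supset\V,\qquad T_S=(\CC^m)^*/\Lambda_S=K_S^*,\qquad W=\V^\perp/\Lambda_S\subset T_S.
\]
Let $p_\varphi\in W$ be the image of $\lambda_\varphi$, and let $P_A$ be the span of the $p_\varphi$ with $\varphi\in A$. The $p_\varphi$, $\varphi\in B$, represent $M(S,B)$. For a set of rows $F$, let $L_F\subset T_S$ be spanned by the coordinate functionals $\varepsilon_i$, $i\in F$. For a family $A$ put $L_A=L_{R(A)}$. The $L$'s are defined over $\FF_S$, whereas the $P$'s are the unknowns. For any $r$ rows $\psi$ we have $T_S=L_\psi\oplus W$.

\begin{lem}\label{lem:basic}
(a) We have $\trdeg\FF_S=r\rk S$, and $\V$ is generic in $\Gr(r,K_S)$ over $\FF_S$. If $\rk_S I=\#I$, the $\lambda_\varphi$ with $\varphi\in I$ form a generic point of $\prod_{\varphi\in I}\PP(\CC^\varphi)$ over $\FF_S$. Consequently $\FF_{S\cup I'}\cap\FF_{S\cup I''}=\FF_{S\cup(I'\cap I'')}$ for $I',I''\subset I$.

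(b) If $M(S,A)$ is connected of positive rank, then $L_A\cap W=P_A$ and $\dim L_A=r+\rk_S A$. In particular $\dim L_\varphi=r+1$ for a non-loop $\varphi$, and parallel cells have the same $L_\varphi$.
\end{lem}

Since always $\dim L_A\ge r+\rk_SA$, the condition on a branch $A$ in Definition \ref{dfn:tame} is equivalent to
\begin{equation}\label{eq:pointed}
L_A=L_\psi\oplus P_A.
\end{equation}
The next lemma will produce the rows $\psi$.

\begin{lem}\label{lem:three}
Let $L_1,L_2,L_3\subset T_S$ be spanned by coordinate functionals and have dimension greater than $r$. If their pairwise intersections all equal one $r$-dimensional space $Z$, then $Z=L_\psi$ for some $r$ rows $\psi$.
\end{lem}

\myparagraph{The degree of a block}
Let $(S,B)$ be a block of rank $k$, so that $\#B=rk$ and $\dim L_B=r+k$. Let $G\subset\Gr(k,L_B)$ be the open set of those $P$ for which the intersections $P\cap L_\varphi$, $\varphi\in B$, are one-dimensional and span $P$. By Lemma \ref{lem:basic}, $P_B$ is a generic point of $G$ over $\FF_S$. The map
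\[
\gamma:G\to\prod_{\varphi\in B}\PP(L_\varphi),\qquad P\mapsto(P\cap L_\varphi)_\varphi
\]
is injective. Let $Y$ be the closure of its image.

For non-negative integers $a=(a_\varphi)$ with sum $rk$, let $\delta(a)$ be the multidegree of $Y$. This is the number of points of $Y$, equivalently of $\gamma(G)$, in a general product of linear spaces of codimensions $a_\varphi$. An observed column confines $p_\varphi$ to a hyperplane, so we define the \emph{degree} of the block as $\delta(\one)$, where $\one=(1,\dots,1)$.

\myparagraph{From degree one to tameness}
A \emph{quadruple} of $(S,B)$ is a pair $(S\cup I,Q)$ with $I,Q\subset B$ disjoint and $M(S\cup I,Q)\cong U_{2,4}$. Inside $T_{S\cup I}$, the four spaces $L_\varphi$, $\varphi\in Q$, are distinct hyperplanes of the $(r+2)$-dimensional space $L_Q$. The quadruple is a \emph{pencil} if they share an $r$-dimensional subspace.

Call $(S,B)$ \emph{stiff} if, for any two generic subspaces $\V,\V'$ with the same normal vectors on $S$, the families $(p_\varphi)_{\varphi\in B}$ and $(p'_\varphi)_{\varphi\in B}$ are projectively equivalent. Primes on $p$ and $P$ will always refer to $\V'$.

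\begin{prp}\label{prp:pencil}
In a block of degree one, every quadruple is a pencil.
\end{prp}

\begin{prp}\label{prp:stiff}
If every quadruple of $(S,B)$ is a pencil, then $(S,B)$ is stiff.
\end{prp}

\begin{prp}\label{prp:tame}
If $M(S,B)$ is connected of positive rank and every quadruple is a pencil, then $(S,B)$ is tame.
\end{prp}

\begin{prp}\label{prp:back}
A tame pair is stiff.
\end{prp}

\section{Comments on Existing Literature}\label{sec:comments}

The view of LRMC as a linear section problem on the Grassmannian, and the specialization used in Lemma \ref{lem:span} below, come from \cite{Tsa23}. Applying base packing to SLMF's is an idea of Amini recorded in \cite{Tsa24}. Chains of tight sets belong to the theory of principal partitions \cite{Fuj}.

Our treatment of spare columns is close to (T3) and to \cite[Lemma 1.5]{GJJV}, which deduces uniqueness when every row and every column can be deleted. Lemma \ref{lem:N} adapts the averaging argument of rigidity theory \cite{CW,GT}. The use of log-concavity on an irreducible problem of degree one was suggested by the classification of polytopes of mixed volume one by Esterov \& Gusev \cite{EG}. The new part is the graphic-or-pointed criterion, together with Propositions \ref{prp:pencil}--\ref{prp:back}.

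We do not characterize all uniquely completable patterns. When a block takes several cells from one non-spare column, we prove only that tameness is sufficient.

\section{Proofs}\label{sec:proofs}

We write $S+e$ and $I-e$ for adding and removing one cell.

\subsection{Proofs for \S\ref{sec:normal}}

\myparagraph{Proof of Lemma \ref{lem:basic}}
(a) The normal vectors of a basis of $S$ determine $\Lambda_S$, and hence determine the other normal vectors of $S$ rationally. So $\trdeg\FF_S\le r\rk S$. Over $\FF_S$, the point $\V$ has transcendence degree at most $\dim\Gr(r,K_S)=r(m-r-\rk S)$. These bounds add up to $r(m-r)$, so both are attained. Applying this to $S\cup I$ gives the rest.

(b) Since $L_A+W=T_S$ and $P_A\subset L_A\cap W$, both assertions are equivalent to $\dim L_A\le r+\rk_SA$. This is clear for a single non-loop. If $A$ is a circuit of $M(S,A)$, there is an independent $S'\subset S$ such that $A\cup S'$ is a circuit of cells. Then
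\[
\dim L_A\le\#R(A\cup S')-\#S'\le r+\#A-1.
\]
Suppose the assertions hold for two families $A,A'$ that share a cell. Then $L_A\cap L_{A'}$ surjects onto $T_S/W$, whence $(L_A+L_{A'})\cap W=P_A+P_{A'}$. Finally, a connected matroid with at least two elements is a union of circuits through a common element. \qed

\myparagraph{Proof of Lemma \ref{lem:three}}
We may assume that $S$ is independent. Call a set of rows $F$ \emph{closed} if $\varepsilon_i\in L_F$ implies $i\in F$, and let $s(F)$ count the cells of $S$ inside $F$. For closed $F$ we claim that
\begin{equation}\label{eq:closed}
\dim L_F=\#F-s(F).
\end{equation}
Suppose a combination of the $\lambda_\varphi$, $\varphi\in S$, is supported on $F$ and involves $\lambda_\chi$. Then $\lambda_\chi$ lies in $\CC^F+\Lambda_{S-\chi}$, a space defined over $\FF_{S-\chi}$. By Lemma \ref{lem:basic}(a) this space contains $\CC^\chi$, so $\chi\subset F$. This proves \eqref{eq:closed}.

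Put $D=m-\#S$ and $\ell_i=\dim L_i$. Consider the triples $(n_1,n_2,n_3)$ with $n_i\in L_i^\perp\subset K_S$ and sum zero. Any two of the $L_i^\perp$ span $Z^\perp$. So the triples form a space of dimension
\[
d=2D-\ell_1-\ell_2-\ell_3+r,
\]
which projects onto each $L_i^\perp$. Take a triple generic over $\FF_S$. The zero set $F_i$ of $n_i$ is then the closed set with $L_{F_i}=L_i$.

Let $f=(n_1,n_2):[m]\to\CC^2$, with zero set $F_0$. Let $F_1,\dots,F_c$ be the preimages of the lines spanned by the non-zero values of $f$. The first three are the sets already named, and their lines are fixed. All these sets are zero sets of elements of $K_S$, so they are closed. Put $\ell_i=\dim L_{F_i}$ for $0\le i\le c$. Then $\ell_i>\ell_0$ for $i>0$, and $L_{F_0}\subset Z$.

The values of $f$ have transcendence degree at most $(c-3)+(m-\#F_0)$. Given $f$, each $\lambda_\varphi$ satisfies as many independent linear conditions as the rank of $f$ on $\varphi$. Summed over $\varphi\in S$, these ranks give
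\[
2\big(\#S-s(F_0)\big)-\sum_{i=1}^c\big(s(F_i)-s(F_0)\big).
\]
Since $\trdeg\FF_S(f)=r\#S+d$, we obtain from \eqref{eq:closed} that
\[
d\le c-3+2(D-\ell_0)-\sum_{i=1}^c(\ell_i-\ell_0)\le 2D-\ell_1-\ell_2-\ell_3+\ell_0.
\]
Hence $\ell_0\ge r$ and $Z=L_{F_0}$. Any $r$ rows of $F_0$ serve as $\psi$. \qed

\smallskip
Proposition \ref{prp:pencil} needs two lemmas. Let $\mathbf e_\varphi$ denote the standard unit vectors.

\begin{lem}\label{lem:pos}
In any block, $\delta(\one+\mathbf e_\varphi-\mathbf e_\chi)\ge1$ for all $\varphi,\chi\in B$. In particular $\delta(\one)\ge1$.
\end{lem}
\begin{proof}
Replace $\chi$ by a copy of $\varphi$. By \eqref{eq:strict} and (M2), the resulting family is a disjoint union of $r$ bases $B_\nu$ of $M(S,B)$. Let $v_1,\dots,v_r$ be a basis of $(L_B/P_B)^*$. For $e\in B_\nu$ impose the hyperplane $v_\nu=0$ of $\PP(L_e)$, which passes through $p_e$. On the tangent space $\Hom(P_B,L_B/P_B)$ these conditions read $v_\nu(\alpha(p_e))=0$, and they force $\alpha=0$. So $P_B$ is a transverse solution, and it persists when the hyperplanes are perturbed.
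\end{proof}

\begin{lem}\label{lem:conn}
Let $r\ge2$. In a block of degree one, every non-empty intersection of $Y$ with a product of linear spaces is connected.
\end{lem}
\begin{proof}
The hyperplane classes are nef on the irreducible variety $Y$. The Khovanskii--Teissier inequality \cite[\S1.6]{Laz} gives
\[
\delta(\one+\mathbf e_\varphi-\mathbf e_\chi)\,\delta(\one-\mathbf e_\varphi+\mathbf e_\chi)\le\delta(\one)^2=1.
\]
By Lemma \ref{lem:pos}, both factors equal $1$.

Fix $\chi$, and cut $Y$ by general hyperplanes $H=(H_\varphi)_{\varphi\ne\chi}$. The result is a curve $\Gamma_H$ of degree one in every factor. The variety of pairs $(y,H)$ with $y\in\Gamma_H$ is irreducible, being a bundle over $Y$. So monodromy permutes the components of $\Gamma_H$ transitively. They have equal degrees, and therefore there is only one.

Now consider the triples $(y,y',H)$ in which $y,y'\in\Gamma_H$ differ in every factor. They form a bundle over an open subset of $Y\times Y$, with fiber a product of copies of $\PP^{r-2}$. This irreducible variety dominates both $Y\times Y$ and the space of all $H$. Hence two general points of $Y$ lie on an irreducible curve of degree one in every factor. By properness of the Chow variety, \emph{any} two points of $Y$ lie on a connected effective one-cycle in $Y$ with these degrees.

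Let $y\ne y'$ lie in $Y\cap\prod\Delta_\varphi$, with the $\Delta_\varphi$ linear. On such a cycle choose points $y=y_0,\dots,y_c=y'$ and distinct components $\Gamma_1,\dots,\Gamma_c$, with $y_{i-1}\ne y_i$ both on $\Gamma_i$. Fix a factor $\varphi$. At most one $\Gamma_i$ has non-constant projection to it, and that component maps isomorphically onto a line. The images of its points $y_{i-1},y_i$ are then distinct, and they equal the images of $y,y'$. So the line lies in $\Delta_\varphi$. Every other component of the chain projects to the image of $y$ or of $y'$. Thus the whole chain lies in $Y\cap\prod\Delta_\varphi$.
\end{proof}

\myparagraph{Proof of Proposition \ref{prp:pencil}}
Suppose that $(S\cup I,Q)$ is not a pencil, with $Q=\{\varphi_1,\dots,\varphi_4\}$. By \eqref{eq:strict}, $r\ge2$. We may take $I$ independent in $M(S,B)$, and enlarge it to size $k-2$ while keeping the minor $U_{2,4}$. By Lemma \ref{lem:basic}(b), the enlargement maps $L_Q$ isomorphically, so the quadruple is still not a pencil.

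Choose linear spaces $\Delta_\varphi\subset\PP(L_\varphi)$ as follows: the point $p_\varphi$ for $\varphi\in I$, general lines for $\varphi_1,\varphi_2$, general hyperplanes for $\varphi_3,\varphi_4$, and the whole space otherwise. The codimensions sum to $rk$, and the choice is generic by Lemma \ref{lem:basic}(a). So $Y\cap\prod\Delta_\varphi$ is finite. We will find two points in it, contradicting Lemma \ref{lem:conn}.

The $k$-spaces containing $P_I$ are the lines of $\PP(L_B/P_I)=\PP^{r+1}$. Those in $G$ form a dense open set, since $P_B$ is among them. The images of $\Delta_{\varphi_1},\Delta_{\varphi_2}$ span a $\PP^3$. The images of $L_{\varphi_i}$ and $\Delta_{\varphi_i}$ cut this $\PP^3$ in planes $\Pi_i$ and lines $l_i\subset\Pi_i$. Every general $\PP^3$ with four general lines in these planes arises in this way, so these data are general. In particular, the four planes are distinct and have no common line.

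No transversal to the four $l_i$ lies in $\Pi_1$. Such a transversal would contain the points $l_i\cap\Pi_1$, $i=2,3,4$. These are general points of the three lines $\Pi_i\cap\Pi_1$, which are not all equal, so they are not collinear. The same holds for the other planes.

Thus all transversals lie in the open subset of $\Gr(2,4)$ on which $l\mapsto(l\cap\Pi_i)_i$ is a morphism. By Kleiman's transversality theorem \cite{Kle}, they form a finite reduced scheme and correspond to points of $G$. This scheme is cut out of the Pl\"ucker quadric by four hyperplanes, so it has two points. Their images under $\gamma$ are the required points. \qed

\myparagraph{Proof of Proposition \ref{prp:stiff}}
By Lemma \ref{lem:cross}, it suffices to show that the cross-ratio $c$ of each quadruple $(S\cup I,Q)$ lies in $\FF_S$. We may take $\rk_SI=\#I$. The four points are cut out on the line $\PP(P_Q)$ by four hyperplanes of a pencil. So $c$ is the cross-ratio of these hyperplanes, and
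\begin{equation}\label{eq:c}
c\in\FF_{S\cup I}.
\end{equation}
By Lemma \ref{lem:basic}(a), it remains to show that $c\in\FF_{S'}$ for $S'=S\cup I-e$ and each $e\in I$.

Write $Q=\{\varphi_1,\dots,\varphi_4\}$. In $T_{S'}$, the linear relations among the five vectors of $Q+e$ form a two-dimensional space. The five coefficients are linear forms $\mu_e,\mu_1,\dots,\mu_4$ on it, and they represent the dual matroid. Contraction is dual to deletion, and four points on a line have the same cross-ratio as their dual. Hence $\mu_1,\dots,\mu_4$ are pairwise independent, with cross-ratio $c$. Whenever the four forms other than that of a cell $\chi$ are pairwise independent, \eqref{eq:c} puts their cross-ratio in $\FF_{S'+\chi}$.

If $\mu_e=0$, then $(S',Q)$ is a quadruple with cross-ratio $c$, and \eqref{eq:c} gives $c\in\FF_{S'}$. If $\mu_e$ is a non-zero multiple of, say, $\mu_1$, then $c\in\FF_{S'+\varphi_1}$. Otherwise the five points are distinct. The cross-ratios omitting $\mu_1$ and omitting $\mu_2$ then determine $c$ rationally. In both of the last two cases, Lemma \ref{lem:basic}(a) gives
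\[
c\in\FF_{S'+\varphi_1+\varphi_2}\cap\FF_{S'+e}=\FF_{S'},
\]
because $e,\varphi_1,\varphi_2$ are independent modulo $S'$. \qed

\smallskip
The core of Proposition \ref{prp:tame} is the 3-connected case.

\begin{lem}\label{lem:3conn}
Suppose that $M=M(S,B)$ is 3-connected and non-graphic, and that every quadruple is a pencil. Then there are $r$ rows $\psi$ with $L_\psi\subset L_\varphi$ for all $\varphi\in B$.
\end{lem}
\begin{proof}
Let $k=\rk_SB$. Since $M$ is simple, the $L_\varphi$ are distinct. By Lemma \ref{lem:three}, it suffices to find an $r$-dimensional subspace common to all of them. We induct on $\#B$, using (M4). For $U_{2,4}$ the claim is the hypothesis.

\emph{The cographic cases.} Let $M$ be $M^*(K_{3,3})$ or $M^*(K_5)$, so that $k=4$ or $6$. The edges $D_v$ at a vertex $v$ form a circuit. Let $N_v\subset L_B^*$ be the annihilator of $L_{D_v}$. By Lemma \ref{lem:basic}(b), $\dim N_v=k/2$. For an edge $uv$, the set $D_u\cup D_v$ is a connected hyperplane of $M$. So $N_u\cap N_v$ is spanned by one functional $n_{uv}$, and $n_{uv}(p_\varphi)\ne0$ exactly when $\varphi$ avoids $u$ and $v$. Hence $N_u+N_v$ has dimension $k-1$, and it is the annihilator of $L_{uv}$.

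These supports show that any $k/2$ of the $n_{uv}$ at a vertex $v$ form a basis of $N_v$. For $K_{3,3}$, it follows that the spaces of two vertices on the same side span all the $N_v$. For $K_5$, it follows that $N_1+N_2+N_3$ contains $N_4,N_5$ and has dimension at most $3+2+1$. In both cases $\dim\sum_vN_v\le k$, so $\dim\bigcap_\varphi L_\varphi\ge r$.

\emph{Setup for the induction step.} Choose $\V'\in\Gr(r,K_S)$ generic over $\QQ(\V)$. It specializes to $\V$, so it is generic over $\QQ$. Over $\QQ(\V)$, the space $P_B'$ is generic in $\Gr(k,L_B)$ and each $p'_\varphi$ is generic in $\PP(L_\varphi)$. Proposition \ref{prp:stiff} gives a projective equivalence $g:P_B\to P'_B$.

Given $Z=L_\psi\subset L_B$, identify both $P_B$ and $P'_B$ with $L_B/Z$. Then $g$ becomes an automorphism $\bar g$ of $L_B/Z$, and
\begin{equation}\label{eq:eig}
p_\varphi\text{ is an eigenvector of }\bar g\iff Z\subset L_\varphi.
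\end{equation}
Indeed, the left side says that $p'_\varphi\in Z+\CC p_\varphi$. By genericity of $p'_\varphi$, this means $L_\varphi=Z+\CC p_\varphi$.

For every $e$, the matroid $M\backslash e$ is connected and spanning. So (M1) and \eqref{eq:eig} give:
\begin{equation}\label{eq:allbutone}
\text{if }Z\subset L_\varphi\text{ for all }\varphi\ne e,\text{ then }Z\subset L_e.
\end{equation}
This settles the case in which $M\backslash e$ is 3-connected and non-graphic.

In the remaining case, the induction hypothesis applies to the simplification of $M/e$, and $k\ge3$. Since parallel cells have the same $L$, we obtain $Z=L_\psi$ with $Z\subset L_\varphi+\CC p_e$ for all $\varphi\ne e$. If $Z\not\subset L_\varphi$, then $L_\varphi+Z=L_\varphi+\CC p_e$. This space is defined over $\FF_S$ and contains the generic point $p_e$ of $\PP(L_e)$. Hence
\begin{equation}\label{eq:near}
\varphi\ne e,\ Z\not\subset L_\varphi\implies L_\varphi+Z=L_\varphi+L_e\text{ has dimension }r+2.
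\end{equation}

\emph{We show that $Z\subset L_e$.} Suppose not, and put $A=\{\varphi:Z\not\subset L_\varphi\}$. By \eqref{eq:allbutone}, $\#A\ge2$. By \eqref{eq:near}, $L_A=L_e+Z$ has dimension $r+2$. So $A$ has rank two, and $\bar g$ preserves the two-dimensional space $\Pi=L_A/Z$. Since $k\ge3$ and $M$ is 3-connected, $B\setminus A$ spans $M$. By \eqref{eq:eig}, $\bar g$ is diagonalizable and not scalar.

Write $L_B/Z=J_1\oplus J_2$, where $J_1$ is one eigenspace and $J_2$ is the sum of the others. Then $\Pi=(\Pi\cap J_1)\oplus(\Pi\cap J_2)$, and $B\setminus A=B_1\sqcup B_2$ with $B_i$ spanning $J_i$. The spans of $B_i$ and of $B\setminus B_i$ meet inside $\Pi\cap J_i$. Connectedness forces both $\Pi\cap J_i$ to be one-dimensional. Some $J_i$ has dimension at least two, and the corresponding $B_i$ gives a 2-separation of $M$. This is a contradiction.

\emph{The common subspace.} Now $Z\subset L_e$. With \eqref{eq:near}, this shows that $L_\varphi\cap L_e$ is a hyperplane of $L_e$ for every $\varphi\ne e$. Let $\zeta_\varphi\in L_e^*$ be its equation. Both $P_B/\CC p_e$ and $P'_B/\CC p'_e$ are identified with $L_B/L_e$. There $g$ induces an automorphism with eigenlines $(L_\varphi+L_e)/L_e$. As $M/e$ is connected, we may scale $g$ so that this automorphism is the identity.

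Then $\beta=g-\mathrm{id}$ maps $P_B$ to $L_e$ and satisfies $\zeta_\varphi(\beta(p_\varphi))=0$ for all $\varphi\ne e$. These linear equations on $\Hom(P_B,L_e)$ are defined over $\QQ(\V)$. The space $(\mathrm{id}+\beta)P_B=P_B'$ has transcendence degree $rk$ over that field, so the solution space has dimension at least $rk$. As $\dim\Hom(P_B,L_e)=(r+1)k$, the tensors $p_\varphi\otimes\zeta_\varphi$ span at most $k$ dimensions.

Their span is therefore that of the tensors indexed by a basis of $M\backslash e$. Expanding the other tensors in this basis shows that the $\zeta_\varphi$ are proportional along each fundamental circuit. Since $M\backslash e$ is connected, they are all proportional. Their common kernel is the required subspace.
\end{proof}

\myparagraph{Proof of Proposition \ref{prp:tame}}
Take a non-graphic piece. It is 3-connected, with branches $A_1,\dots,A_t$, $t\ge4$, and it is represented by the lines $q_i=P_{A_i}\cap P_{B\setminus A_i}$. These lines are distinct, so $P_{A_i}\cap P_{A_l}=0$ for $i\ne l$.

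Choose any $e_i\in A_i$. By (M3) there is a circuit through $e_i$ and $q_i$ in $A_i+q_i$. Remove $q_i$ from it, extend to a basis of $A_i$, and remove $e_i$. This gives $I_i\subset A_i$ with
\[
P_{A_i}=P_{I_i}\oplus\CC p_{e_i}=P_{I_i}\oplus q_i.
\]
With $I=\bigcup_i I_i$, the matroid $M(S\cup I,\{e_1,\dots,e_t\})$ is the given piece.

By (M3) and Lemma \ref{lem:basic}(b), $L_B=L_{B\setminus A_i}\oplus P_{I_i}$. Also $P_{I_l}\subset L_{B\setminus A_i}$ for $l\ne i$. Putting $L_0=\bigcap_iL_{B\setminus A_i}$, we get
\[
L_B=L_0\oplus\bigoplus_iP_{I_i},\qquad L_{A_i}\subset L_0\oplus P_{I_i},\qquad q_i\subset L_0.
\]
Apply Lemma \ref{lem:3conn} in $L_B/P_I\cong L_0$. It gives an $r$-dimensional $Z\subset L_0$ with $Z\cap P_B=0$, such that each $L_{e_i}$ projects onto $Z\oplus q_i$. Therefore
\begin{equation}\label{eq:branch}
L_{e_i}+P_{A_i}=Z\oplus P_{A_i}\quad\text{for all }i.
\end{equation}
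Any two of the spaces \eqref{eq:branch} intersect in $Z$. So $Z$ does not change when we alter the choice of $e_i,I_i$ for a single $i$. Letting $e_i$ range over $A_i$ gives $L_{A_i}=Z\oplus P_{A_i}$. Lemma \ref{lem:three}, applied to $L_{A_1},L_{A_2},L_{A_3}$, gives $Z=L_\psi$. By \eqref{eq:pointed}, the piece is pointed. \qed

\myparagraph{Proof of Proposition \ref{prp:back}}
Let $\V,\V'$ be generic with the same normal vectors on $S$. The two representations of a graphic piece are equivalent by Lemma \ref{lem:cross}. For a pointed piece, \eqref{eq:pointed} shows that the isomorphism $P_B\cong L_B/L_\psi\cong P'_B$ carries $P_A$ to $P'_A$ for every branch $A$. By (M3), it restricts to an equivalence of the two representations of that piece. Moving outward from a root of the tree, rescale these equivalences so that they agree on the markers. They then glue to an equivalence on $B$. \qed

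\subsection{Proofs for \S\ref{sec:main}}

Throughout, $X$ is generic with column space $\V$. Its columns are independent generic vectors of $\V$ over $\QQ(\V)$.

\begin{lem}\label{lem:span}
Let $(S,B)$ be a block of a system carried by $\Omega$. For $\varphi\in B$, take the space $p_\varphi\otimes\V$ if $j(\varphi)$ is spare, and the tensor $p_\varphi\otimes x_{j(\varphi)}$ otherwise. Together these span $P_B\otimes\V$.
\end{lem}
\begin{proof}
Spanning is an open condition on the columns. Fix a basis $v_1,\dots,v_r$ of $\V$. For $\varphi\in B\cap\Phi_\nu$ with $j(\varphi)$ non-spare, specialize $x_{j(\varphi)}$ to $v_\nu$. This is consistent by Definition \ref{dfn:carry}. Since $B\cap\Phi_\nu$ is a basis of $M(S,B)$, the span now contains $P_B\otimes v_\nu$ for every $\nu$.
\end{proof}

\myparagraph{Proof of Theorem \ref{thm:suff}}
A pattern with a spare column is finitely completable, since that column has at least $r$ entries. If no cell is sent to a spare column, Lemma \ref{lem:span} applied along the chain shows that the $r(m-r)$ tensors $\lambda_\varphi\otimes x_{j(\varphi)}$ form a basis of $\V^\perp\otimes\V$. Lemma \ref{lem:tangent} then gives finite completability.

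Now let the system be tame, and let $X'$ be a complex completion with column space $\V'$. It is generic, and $\lambda_\varphi(\V')$ annihilates $x_j$ whenever $\varphi\subset\omega_j$. If $j$ is spare, $\V'$ is algebraic over the field generated by the other columns of $X$, while $x_j$ is generic in $\V$ over that field. In that case $\lambda_\varphi(\V')$ annihilates all of $\V$.

We prove along the chain that $\V$ and $\V'$ have the same normal vectors. Suppose this holds on $S$, and let $(S,B)$ be the next block. Proposition \ref{prp:back} gives a projective equivalence $g:P_B\to P'_B$. Since $\V\subset K_S=T_S^*$, the bilinear form $(p,v)\mapsto\langle g(p),v\rangle$ on $P_B\times\V$ is well defined. By the previous paragraph it vanishes on the spanning set of Lemma \ref{lem:span}, so it is zero. Thus for $\varphi\in B$ the vector $\lambda_\varphi(\V')$ annihilates $\V$, and it equals $\lambda_\varphi(\V)$.

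At the end of the chain we get $\V'=\V$. Each $\pi_{\omega_j}$ is injective on $\V$, so $X'=X$. Lemma \ref{lem:N} concludes. \qed

\myparagraph{Proof of Theorem \ref{thm:min}}
Assume $N(\Omega)=1$, and let $(S,B)$ be a spread block. By Propositions \ref{prp:pencil} and \ref{prp:tame}, it suffices to show that its degree is one.

Put $y=\pi_\Omega(X)$. By minimality its entries are algebraically independent, and a spare column has exactly $r$ entries. So no cell is sent to a spare column. As in the previous proof, the tensors $\lambda_\varphi\otimes x_{j(\varphi)}$ are then linearly independent. Hence so are the normal vectors sent to any one column.

The equations $\lambda_\varphi(y_{j(\varphi)})=0$, $\varphi\in S$, therefore define over $\FF_S$ a linear subspace of $\CC^\Omega$ of codimension $\#S$. Since $S$ is tight, $\#S=\trdeg\FF_S$. Comparing transcendence degrees shows that $y$ is generic in this subspace over $\FF_S$.

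For $\varphi\in B$, let $h_\varphi\in L_\varphi^*$ be the restriction of $x_{j(\varphi)}$. The tuple $h=(h_\varphi)$ is an $\FF_S$-linear function of $y$. Hence $\FF_S(y)$ is purely transcendental over $\FF_S(h)$. Consider the irreducible variety
\[
\mathcal I=\Big\{(P,\eta)\in G\times\bigoplus_{\varphi\in B}L_\varphi^*:\ \eta_\varphi(P\cap L_\varphi)=0\text{ for all }\varphi\Big\}.
\]
It has dimension $(r+1)\#B$. Its projection to $\bigoplus L_\varphi^*$ is generically finite of degree $\delta(\one)$, which is positive by Lemma \ref{lem:pos}. The block is spread and $\V\cong(L_\varphi/\CC p_\varphi)^*$, so $(P_B,h)$ is a generic point of $\mathcal I$ over $\FF_S$. Therefore
\[
\delta(\one)=[\FF_S(P_B,h):\FF_S(h)].
\]
Since $N(\Omega)=1$, the space $P_B$ is defined over $\FF_S(y)$. A purely transcendental extension contains no proper finite extension, so $\delta(\one)=1$.

The equivalence follows by Theorem \ref{thm:suff}. Finally, $[\Phi_1\cdots\Phi_r]$ is minimal and carries $E$ by a bijection. \qed

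\myparagraph{Proof of Theorem \ref{thm:thin}}
Sufficiency is Theorem \ref{thm:suff}. For the converse, we first construct a system carried by $\Omega$, assuming only finite completability.

Let $C_j$ be the span of the $\lambda_\varphi$ with $\varphi\subset\omega_j$. By Lemma \ref{lem:tangent}, column $j$ is spare exactly when $C_j\otimes x_j\subset\sum_{l\ne j}C_l\otimes x_l$. So a non-spare column is a single cell, and its tensor occurs in no linear relation with the tensors of other columns. For spare $j$, the sum may therefore be restricted to the spare columns $l\ne j$. That sum does not depend on $x_j$, which is generic in $\V$, so it contains $C_j\otimes\V$.

Let $S_0$ be a basis of the cells contained in spare columns. We have shown that the tensors of the spare columns span $\Lambda_{S_0}\otimes\V$. The tensors of the non-spare columns thus form a basis of $(\V^\perp/\Lambda_{S_0})\otimes\V$. Expand their determinant by Laplace's rule along the $r$ groups of coordinates given by a basis of $\V$. A non-zero term partitions these columns into $r$ bases $B_1,\dots,B_r$ of $\V^\perp/\Lambda_{S_0}$. Then the $\Phi_\nu=S_0\cup B_\nu$ are SLMF's. Their system $E$, with any maximal chain, is carried by $\Omega$: send the copies of $S_0$ to spare columns.

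Suppose now that $\Omega$ is uniquely completable. Take a generic matrix $\tilde X$ for the pattern $[\Phi_1\cdots\Phi_r]$, with column space $\V$ and sharing the non-spare columns of $X$. Let $\V'$ be the column space of a completion of $\tilde X$. It is generic. For $\varphi\in S_0$, the vector $\lambda_\varphi(\V')$ annihilates $r$ independent columns of $\tilde X$, so it equals $\lambda_\varphi(\V)$. Hence $\Lambda_{S_0}$ annihilates $\V'$, and $\pi_{\omega_j}(\V')=\pi_{\omega_j}(\V)$ for every spare $j$.

It follows that $\pi_\Omega(X)$ has a completion with columns in $\V'$. This completion is $X$, so $\V'=\V$. Thus $[\Phi_1\cdots\Phi_r]$ is uniquely completable, and $E$ is tame by Theorem \ref{thm:min}.

\emph{The algorithm.} Let all columns have at most $r+1$ entries. By Hall's theorem, a family is independent exactly when it has a system of distinct representatives after $r$ extra copies of any one cell are added. This gives a polynomial-time rank oracle. Proceed as follows.
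\begin{enumerate}
\item By Lemma \ref{lem:tangent}, Laplace expansion and (T1), finite completability is equivalent to containing $r$ disjoint SLMF's. Matroid partition \cite{Sch} decides this. Reject if it fails. Otherwise the same algorithm finds the spare columns and the family $E$ above. As just proved, $\Omega$ is uniquely completable if and only if $E$ is tame.
\item The tight sets are the minimizers of the submodular function $r\rk A-\#A$. So the smallest tight set containing a given set can be computed \cite{Sch}. Obtain $E_t$ as one of least size among the smallest tight sets containing $E_{t-1}+\varphi$, for $\varphi\notin E_{t-1}$.
\item Find the pieces of each block by matroid intersection \cite{BC}. They are minors of the block, and Seymour's oracle algorithm \cite{Sey} tests whether they are graphic.
\item For each branch $A$ of a non-graphic piece, pick $r$ rows $\psi_A\subset R(A)$. Let $F(A)$ consist of $\psi_A$ and the rows $i$ for which $\psi_A\cup\{i\}$ is in the closure of $S\cup A$. Thus $F(A)=\{i:\varepsilon_i\in L_{\psi_A}+P_A\}$. By \eqref{eq:pointed}, the piece is pointed exactly when $R(A)\subset F(A)$ for all its branches and the sets $F(A)$ have at least $r$ common rows.
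\end{enumerate}
Each step is deterministic and takes polynomial time. \qed

\end{document}
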